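# Beyond Recovery: LP Relaxations Follow the MAP Solution of Noisy Stable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Reddy, Sontag and Vijayaraghavan showed that the local linear programming (LP) relaxation, run on a noisy copy of a stable Potts instance, approximately recovers the solution of the noiseless instance. But noise also moves the MAP solution. We prove that the LP follows it. For stability margin $\psi$ and node noise $\sigma$, the MAP solution can move on about a $\rho=e^{-\psi^2/4\sigma^2}$ fraction of the vertices. On bounded-degree graphs of girth $g$, the LP solution differs from the *new* MAP solution on at most a $\rho^{g-o(1)}$ fraction, and this exponent is optimal. At a constant noise level, tightening the LP with clusters of logarithmic size makes it exact on every bounded-degree graph. Exact inference on noisy stable instances therefore takes polynomial time, and for three labels it becomes NP-hard when the noise is larger by an absolute constant factor. The positive results hold for arbitrary pairwise potentials with an LP margin.

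## 1 Introduction

Given a graph $G=(V,E)$ on $n$ vertices, MAP inference asks for a labeling $z$ that minimizes
$$\theta(z)=\sum_{u\in V}\theta_u(z_u)+\sum_{uv\in E}\theta_{uv}(z_u,z_v).$$
The ferromagnetic Potts model has $\theta_{uv}(i,j)=w_{uv}\mathbf 1[i\ne j]$ with $w_{uv}>0$. It is NP-hard with three labels (Dahlhaus et al., 1994). Yet on instances from computer vision, the local LP relaxation is *nearly persistent*: its solution agrees with the MAP solution on almost all vertices.

Lang et al. (2021a) proposed an explanation. They model the observed instance as a noisy copy of a latent stable instance with solution $\bar x$, and prove that the observed LP solution $\hat x$ is close to $\bar x$. With $k$ labels, node noise $\sigma$ and additive stability $\psi$, their bound is $O(nk\sigma/\psi)$.

Near persistence, however, compares $\hat x$ with the MAP solution $x^{\rm MAP}$ of the *observed* instance. A bound obtained from the triangle inequality through $\bar x$ is never smaller than the distance that the MAP solution has moved. In particular, it cannot show that the LP is tight once a single label has changed. This leaves a basic question.

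*Does the LP stay with the MAP solution after noise has moved that solution?*

We show that it does. Changing the MAP solution can take only one large noise event. Separating the LP from the MAP solution takes the equivalent of $g$ such events close together, where $g$ is the girth. On a grid, the error rate $\rho$ is thus raised to the fourth power. Tightening the LP increases the exponent further, until no error remains.

**Technical contributions.**

- In Section 4, we prove that every fractional vertex of the local polytope is at Hamming distance at least $g/2$ from every labeling, for any number of labels.
- In Section 5, we deduce that the expected distance between $\hat x$ and $x^{\rm MAP}$ is at most $n\rho^{g-o(1)}$. Stable Potts instances with three labels attain this exponent for every $g$.
- In Section 6, we show that clusters of size $O(\log n)$ make the LP exact when $\sigma^2\le c\psi^2/\log(dk)$, where $d$ is the maximum degree. In this regime the MAP solution can differ from $\bar x$ on a constant fraction of the vertices. On graphs of logarithmic girth, no tightening is needed.
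- In Section 7, we extend exactness to noise much larger than $\psi$, provided that the edge weights have enough slack.
- In Section 8, we prove that exact inference is NP-hard once $\sigma^2\ge(1+o(1))\psi^2/(4\ln d)$.

Our bounds do not depend on the magnitudes of the latent potentials.

## 2 Related work

**Perturbation stability.** Stability was introduced by Bilu and Linial (2012) and connected to convex relaxations by Makarychev et al. (2014). For Potts models, Lang et al. (2018) proved that the local LP is tight on $(2,1)$-stable instances. Lang et al. (2019) proved persistency on blocks that satisfy a condition involving the LP dual. Lang et al. (2021b) showed that $\alpha$-expansion returns the MAP solution of a perturbed instance. The closest work is Lang et al. (2021a). We use its generative model, its curvature theorem and its dual interpretation of curvature. To our knowledge, no exact inference guarantee was known for that model at constant noise.

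**Fractional vertices.** With two labels, the local polytope is half-integral (Padberg, 1989). With more labels it can represent arbitrary polytopes (Průša and Werner, 2013). Lindgren et al. (2017) obtain exact inference under the assumption that few fractional vertices beat the MAP solution. Girth also controls LP decoding of codes (Feldman et al., 2005; Arora et al., 2009), and our comparison of $\ell_1$ and $\ell_2$ norms is an analogue of the Gaussian pseudo-weight used there (Vontobel and Koetter, 2005). In decoding, the goal is to recover a fixed codeword.

**Tightening and random potentials.** Sontag et al. (2008) found that adding small clusters to the local LP often solves practical instances exactly. Gamarnik et al. (2014) gave approximation schemes for certain random potentials using correlation decay. They also showed that independent set with random weights remains hard at large degree, and Section 8 is in the same spirit.

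**Techniques.** Section 4 uses uncrossing of edge separations, as in the theory of tangles (Robertson and Seymour, 1991). Section 6 combines a Peierls argument with the moat growing and pruning of Goemans and Williamson (1995), and uses a winner-gap estimate as in Beier and Vöcking (2006).

## 3 Preliminaries

Throughout, $G$ has maximum degree at most $d\ge2$ and no cycle shorter than $g\ge3$. Each vertex has between $2$ and $k$ labels. As in Lang et al. (2021a), an infinite node cost forbids a label. For a function $f$ on $V$, write $f(A)=\sum_{u\in A}f_u$. The set $N[A]$ consists of $A$ and its neighbors. The letter $c$ denotes a small positive absolute constant.

A point of the *local polytope* $L(G)$ consists of distributions $x_u$ on labels and distributions $x_{uv}$ on label pairs with marginals $x_u,x_v$. Labelings are its integral vertices, and its other vertices are *fractional*. The local LP minimizes $\langle\theta,x\rangle$ over $L(G)$. On a forest, every point of $L(G)$ is the marginal vector of a Markov distribution on labelings (Wainwright and Jordan, 2008). With $x_V$ denoting the node coordinates, the Hamming distance to a labeling $y$ is
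$$\operatorname{dist}(x,y)=\tfrac12\|x_V-y_V\|_1=\sum_u\bigl(1-x_u(y_u)\bigr).$$

**Definition 3.1 (Margin).** An instance $\bar\theta$ has *margin* $\psi>0$ at the labeling $\bar x$ if $\langle\bar\theta,x-\bar x\rangle\ge\psi\operatorname{dist}(x,\bar x)$ for all $x\in L(G)$.

Lang et al. (2021a) assume $(2,1,\psi)$-expansion stability. This requires $\bar x$ to remain the unique MAP solution when node costs increase by amounts in $[0,\psi]$, and to strictly beat its expansion moves when the weights are also scaled by factors in $[1/2,1]$. They prove that such an instance has margin $\psi$ (their Theorem 5.2 and Appendix C). All our results for instances with a margin therefore apply to their stable instances.

**Generative model.** The latent instance $\bar\theta$ has margin $\psi$ at $\bar x$. The observed instance is
$$\hat\theta_u(i)=\bar\theta_u(i)+\xi_u(i),\qquad \hat\theta_{uv}(i,j)=\bar\theta_{uv}(i,j)+\tilde w_{uv}\mathbf 1[i\neq j].$$
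The noise variables are independent, centered and sub-Gaussian. That is, $\mathbb Ee^{\lambda\xi_u(i)}\le e^{\lambda^2\sigma^2/2}$ and $\mathbb Ee^{\lambda\tilde w_{uv}}\le e^{\lambda^2\gamma^2/2}$ for all real $\lambda$. We also assume that each $\xi_u(i)$ has a density, so that $x^{\rm MAP}$ is almost surely unique.

Edge noise can be charged to the nodes. Define
$$\chi_u(i)=\xi_u(i)+\mathbf 1[i=\bar x_u]\sum_{e\ni u}|\tilde w_e|.$$

**Claim 3.2.** There are node and edge potentials $h_u,h_e$, all vanishing at $\bar x$, such that
$$H(x):=\langle\hat\theta,x-\bar x\rangle=\sum_u\langle h_u,x_u\rangle+\sum_e\langle h_e,x_e\rangle\qquad\text{on }L(G).$$
Moreover $h_e\ge0$, and $h_u(i)\ge\psi+\chi_u(i)-\chi_u(\bar x_u)$ for $i\ne\bar x_u$.

The proof is in Appendix A.

## 4 Fractional vertices are far from all labelings

A labeling $z$ is *supported* by $x\in L(G)$ if all the coordinates $x_u(z_u)$ and $x_{uv}(z_u,z_v)$ are positive.

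**Theorem 4.1 (Distance of fractional vertices).** If $x\in L(G)$ has $\operatorname{dist}(x,y)<g/2$ for some labeling $y$, then $x$ supports a labeling. Consequently, every fractional vertex of $L(G)$ is at distance at least $g/2$ from every labeling.

*Proof (sketch).* Around each edge we grow a tree until the distance between $x$ and $y$ on its boundary falls below one. Uncrossing turns these trees into a partition of $E$ into forests with the same property. Each forest has a supported labeling that equals $y$ on its boundary, and these labelings fit together. Appendix B has the details. ∎

**Corollary 4.2.** Every fractional vertex $v$ and every labeling $y$ satisfy
$$\|v_V-y_V\|_2\le\sqrt{2/g}\,\operatorname{dist}(v,y).\tag{1}$$
If an instance has margin $\psi$, then the local LP remains tight after any perturbation $\xi$ of the node costs with $\|\xi\|_2<\psi\sqrt{g/2}$.

*Proof.* Apply Theorem 4.1 to the labeling that picks a most likely label of $v$ at each vertex. This gives
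$$\sum_u(1-\|v_u\|_2^2)\ge\sum_u\bigl(1-\max_iv_u(i)\bigr)\ge g/2.$$
With $m=\operatorname{dist}(v,y)$, we obtain
$$\|v_V-y_V\|_2^2=2m-\sum_u(1-\|v_u\|_2^2)\le2m-g/2\le2m^2/g.$$
Now take $y=\bar x$. After the perturbation, $v$ costs at least $\psi m-\|\xi\|_2\sqrt{2/g}\,m>0$ more than $\bar x$, so it is not optimal. ∎

For comparison, the MAP solution can change as soon as $\|\xi\|_2$ exceeds $\psi/\sqrt2$. The guaranteed radius of tightness is $\sqrt g$ times larger.

## 5 Near persistence with respect to the observed MAP solution

Let $\hat x$ be any optimum of the local LP on $\hat\theta$, and put
$$\sigma_*^2=\sigma^2+2d\gamma^2,\qquad \rho=\exp\bigl(-\psi^2/4\sigma_*^2\bigr).$$

**Theorem 5.1 (The girth multiplies the exponent).** For every $\eta\in(0,1)$ there is $C=C(d,k,g,\eta)$ such that
$$\mathbb E\operatorname{dist}(\hat x,x^{\rm MAP})\le Cn\rho^{(1-\eta)g}\qquad\text{and}\qquad\mathbb P[\hat x\ne x^{\rm MAP}]\le Cn\rho^{(1-\eta)g}.$$

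*Proof (sketch).* We group nearby vertices that have noticeable noise. If the noise in a group is below the radius of Corollary 4.2, the LP on a ball around the group is tight. Pasting the optima of these balls into $\bar x$ gives a labeling $y^\circ$. An exchange argument bounds the distances from both $\hat x$ and $x^{\rm MAP}$ to $y^\circ$ in terms of the noise in the remaining groups. Appendix C has the details. ∎

**Theorem 5.2 (The exponent is optimal).** Fix $g\ge3$, let the node noise be $N(0,\sigma^2)$, and let $\gamma=0$. There are $(2,1,\psi)$-expansion stable Potts instances with three labels, on disjoint unions of $g$-cycles, for which
$$\mathbb E\operatorname{dist}(x^{\rm MAP},\bar x)=n\rho^{1+o(1)},\qquad\mathbb E\operatorname{dist}(\hat x,x^{\rm MAP})=n\rho^{g+o(1)}\qquad\text{as }\sigma/\psi\to0.$$

The construction is in Appendix F.

## 6 Exact inference at constant noise

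At a fixed noise level, the instances of Theorem 5.2 have linearly many LP errors. We remove these errors by tightening the relaxation.

**Definition 6.1 (Level-$T$ relaxation).** For every connected set $S$ with $1\le|S|\le T$, the relaxation has a distribution $x_S$ on labelings of $N[S]$. Any two of these distributions must agree on their common vertices. The objective is $\langle\hat\theta,x\rangle$, evaluated on the node and edge marginals.

This is a sparse form of the Sherali–Adams hierarchy. For fixed $d$ and $k$, its size is $\operatorname{poly}(n)\,2^{O(T)}$. We call a relaxation *exact* if every optimum has node marginals $x^{\rm MAP}$.

**Theorem 6.2 (Exactness at constant noise).** Suppose $\sigma^2\le c\psi^2/\log(dk)$ and $\gamma\le\sigma/d$. For every $T\ge3$, the level-$T$ relaxation is exact with probability at least
$$1-n\exp(-cT\psi^2/\sigma^2).$$
If the node noise densities are at most $1/\sigma$, as for $N(0,\sigma^2)$, then its optimum $x$ also satisfies
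$$\mathbb E\operatorname{dist}(x,x^{\rm MAP})\le n\exp(-cT\psi^2/\sigma^2).$$
Both statements hold for the local LP itself whenever $g>2T+2$.

*Proof (sketch).* Consider the components of the set where a labeling differs from $x^{\rm MAP}$. Small components fit inside a cluster, and they cannot lower the objective because $x^{\rm MAP}$ is optimal. Large components pay $\psi$ per vertex, less a discount due to noise. The relaxation cannot see a whole large component, so the discount must be bounded using local constraints alone. We do this by growing moats. Appendix D has the details. ∎

**Corollary 6.3.** Under the noise conditions of Theorem 6.2, some level $T=O(1+(\sigma^2/\psi^2)\log n)$ is exact with probability at least $1-1/n$. For fixed $d$ and $k$, an LP of polynomial size therefore finds the MAP solution of the noisy instance. If $g>2T+2$, the local LP finds it.

The relaxation uses only the observed instance.

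## 7 Noise larger than the margin

In vision problems, individual node costs can be unreliable, and the edges supply much of the information. Exactness extends to this regime.

**Theorem 7.1.** Let $\tau\ge\psi$, and let $E_0$ be a set of edges not cut by $\bar x$. Suppose that:

1. $\bar\theta$ still has margin $\psi$ at $\bar x$ after $\tau\mathbf 1[i\ne j]$ is subtracted on every edge of $E_0$;
2. every component of $(V,E_0)$ has at least $\tau/\psi$ vertices.

If $\gamma=0$ and $\sigma^2\le c\,\psi\tau/\log(dk\tau/\psi)$, then some level $T=O_{d,\tau/\psi}(\log n)$ is exact with probability at least $1-1/n$.

The admissible ratio $\sigma/\psi$ tends to infinity with $\tau/\psi$. The proof, in Appendix E, treats connected pieces of size comparable to $\tau/\psi$ as single vertices with margin $\tau/2$.

## 8 Hardness at larger noise

**Theorem 8.1.** For every $\eta\in(0,1)$ there is $d_0$ with the following property. Fix $d\ge d_0$ and $\sigma^2\ge\psi^2/(4(1-\eta)\ln d)$. Let the node noise be $N(0,\sigma^2)$, and let $\gamma=0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds $x^{\rm MAP}$ with probability at least $1/2$ for every $(2,1,\psi)$-expansion stable Potts instance with three labels and maximum degree at most $d$. This holds even if the algorithm is given the latent instance.

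The proof is in Appendix F. Together with Corollary 6.3, it places the threshold for efficient exact inference at $\sigma=\Theta(\psi/\sqrt{\log d})$ for three labels and large fixed $d$.

## 9 Conclusion

Noise can change the MAP solution of a stable instance long before it makes the LP fail. For the local LP, the two worst-case error exponents differ by exactly the girth. With logarithmic clusters, the LP is exact up to a constant factor of the noise level at which inference becomes hard.

Our constants are large, so these results do not give useful numerical bounds for particular vision instances. The sharp constant in the computational threshold remains open, as does the error exponent of the local LP in the regime of Section 7.

---

# Supplementary Material

## A Preliminaries details

*Proof of Claim 3.2.* Subtract $\psi$ from $\bar\theta_u(i)$ for every $i\ne\bar x_u$. By the margin condition, $\bar x$ minimizes the resulting objective over $L(G)$, which has the form $\{x\ge0:Ax=b\}$. The reduced costs of an optimal dual solution are nonnegative and vanish on the support of $\bar x$. Adding $\psi$ back gives potentials $a\ge0$ that vanish at $\bar x$ and satisfy
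$$a_u(i)\ge\psi\ \ (i\ne\bar x_u),\qquad\langle\bar\theta,x-\bar x\rangle=\langle a,x\rangle\ \ \text{on }L(G).$$
Set $h_u(i)=a_u(i)+\chi_u(i)-\chi_u(\bar x_u)$ and
$$h_{uv}(i,j)=a_{uv}(i,j)+\tilde w_{uv}\bigl(\mathbf 1[i\ne j]-\mathbf 1[\bar x_u\ne\bar x_v]\bigr)+|\tilde w_{uv}|\bigl(\mathbf 1[i\ne\bar x_u]+\mathbf 1[j\ne\bar x_v]\bigr).$$
Then $h_{uv}\ge0$, and the terms containing $|\tilde w|$ cancel on $L(G)$. ∎

## B Fractional vertices details

*Proof of Theorem 4.1.* Put $m_u=1-x_u(y_u)$, so that $m(V)<g/2$. For $F\subseteq E$, let $\operatorname{bd}F$ be the set of vertices incident to both $F$ and $E\setminus F$. Call $F$ *light* if it is acyclic and $m(\operatorname{bd}F)<1$.

**Every edge lies in a light set.** Suppose that $e=uv$ does not. Since $\{e\}$ is not light, $m_u+m_v\ge1$, and we may assume $m_u\ge1/2$. For a starting set $A_0$, let $A_j$ be the set of vertices at distance $j$ from it. Let $F_j$ consist of $e$ and all edges with an endpoint in $A_0\cup\dots\cup A_{j-1}$.

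- If $g=2r$, take $A_0=\{u,v\}$ and $0\le j\le r-1$. An edge of $F_j$ outside a breadth-first tree grown from $e$ would close a cycle of length at most $2j+1<g$. So $F_j$ is acyclic. Since $\operatorname{bd}F_j\subseteq A_j$, we have $m(A_j)\ge1$. Hence $m(V)\ge r$.
- If $g=2r+1$, take $A_0=\{u\}$ and $1\le j\le r$. A non-tree edge would now close a cycle of length at most $2j<g$. Again $m(A_j)\ge1$, so $m(V)\ge\frac12+r$.

Both cases contradict $m(V)<g/2$.

**Uncrossing.** For any $F,F'\subseteq E$,
$$m(\operatorname{bd}(F\setminus F'))+m(\operatorname{bd}(F'\setminus F))\le m(\operatorname{bd}F)+m(\operatorname{bd}F').\tag{2}$$
Indeed, a vertex in one boundary on the left lies in at least one boundary on the right. A vertex in both boundaries on the left meets both $F\setminus F'$ and $F'\setminus F$, so it lies in both on the right.

Choose a cover of $E$ by light sets with minimum total size. If two members $F,F'$ intersect, then by (2) one of them can be replaced by its difference with the other and remain light. This contradicts minimality, so the cover is a partition.

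**Gluing.** On each part $F$, the point $x$ extends to a distribution on labelings. By a union bound, a sample agrees with $y$ on $\operatorname{bd}F$ with probability at least $1-m(\operatorname{bd}F)>0$. Choose such a sample for each part. A vertex shared by two parts lies in both boundaries, so the samples are compatible. Giving each isolated vertex a label of positive probability produces a supported labeling $z$.

For small $\epsilon>0$, the point $(x-\epsilon z)/(1-\epsilon)$ belongs to $L(G)$. So if $x$ is a vertex, then $x=z$. ∎

## C Near persistence details

*Proof of Theorem 5.1.* Put
$$\epsilon=\eta/5,\qquad R=(1-2\epsilon)\psi\sqrt{g/2},\qquad\kappa=\epsilon\psi/(2g).$$
Call $u$ *loud* if $\|\chi_u\|_\infty>\epsilon\psi/2$. At every other vertex, $h_u(i)\ge(1-\epsilon)\psi$ for $i\ne\bar x_u$.

Link two loud vertices if their distance is at most $2g$, and call the resulting components *groups*. Let $B_K$ be the set of vertices within distance $g$ of the group $K$. These balls are disjoint, and the loud vertices of $B_K$ are exactly those of $K$. Call $K$ *good* if $\|\chi_K\|_2\le R$, where $\chi_K=(\chi_u(i))_{u\in K,i}$, and *bad* otherwise.

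### C.1 One good group

Let $H_K$ be the sum of the terms of $H$ on the induced graph $G[B_K]$. Distances in this subsection are restricted to $B_K$.

Let $v$ be a vertex of $L(G[B_K])$, and let $m=\operatorname{dist}(v,\bar x)$. Call $v$ *costly* if it is fractional or $m\ge g$. A costly vertex has $m\ge g/2$ and satisfies (1) with $y=\bar x$. For integral $v$, this holds because $\|v_V-\bar x_V\|_2=\sqrt{2m}$. By Claim 3.2 and Cauchy–Schwarz, every costly $v$ has
$$H_K(v)\ge(1-\epsilon)\psi m-R\sqrt{2/g}\,m=\epsilon\psi m.\tag{3}$$

Every other $v$ is a labeling with $m<g$. Its energy is the sum of the energies of the components of $\{u:v_u\ne\bar x_u\}$. A component that misses $K$ has energy at least $(1-\epsilon)\psi$. Call $v$ *interior* if it is not costly and all these components meet $K$. An interior labeling differs from $\bar x$ only within distance $g-2$ of $K$. In particular, it equals $\bar x$ at every vertex that has a neighbor outside $B_K$.

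Let $y_K$ be the almost surely unique labeling that minimizes $H_K$. Since $H_K(y_K)\le0$, it is not costly. It is interior, since resetting a component that misses $K$ would improve it. Every non-interior vertex $v$ satisfies
$$H_K(v)-H_K(y_K)\ge\kappa\operatorname{dist}(v,y_K).\tag{4}$$
For costly $v$, this follows from (3) and $\operatorname{dist}(v,y_K)\le m+g\le3m$. Otherwise, resetting a component that misses $K$ shows that the left side is at least $(1-\epsilon)\psi$, while the distance is below $2g$.

We claim that (4) also holds for the restrictions of $\hat x$ and $x^{\rm MAP}$. Write the restriction of $\hat x$ as a convex combination of vertices. Suppose that an interior $v\ne y_K$ has weight $\mu>0$. Add $\mu(y_K-v)$ to the coordinates of $\hat x$ on $G[B_K]$. The new restriction is still a convex combination of vertices. The marginals at vertices with outside neighbors are unchanged, so the new point lies in $L(G)$. It has smaller objective, a contradiction.

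Thus only $y_K$ and non-interior vertices occur, and averaging gives (4) for $\hat x$. The same exchange with $\mu=1$ gives (4) for $x^{\rm MAP}$.

### C.2 Combining the groups

Let $y^\circ$ equal $y_K$ on each good ball and $\bar x$ elsewhere. Then $H(y^\circ)=\sum_{K\text{ good}}H_K(y_K)$. Let $W$ be the sum of $\|\chi_u\|_\infty$ over all vertices in bad groups.

Take $z=\hat x$ or $z=x^{\rm MAP}$. Use (4) on the good balls, the lower bound on $h_u$ at all other vertices, and $h_e\ge0$ on all other edges. This gives
$$0\ge H(z)-H(y^\circ)\ge\kappa\operatorname{dist}(z,y^\circ)-2W.$$
Therefore
$$\operatorname{dist}(\hat x,x^{\rm MAP})\le4W/\kappa.\tag{5}$$

### C.3 Bad groups are rare

We may assume $\sigma_*\le\psi$, since otherwise the theorem holds by enlarging $C$. Constants below depend only on $d,k,g,\eta$.

Suppose that $u$ lies in a bad group. Starting from $u$, add linked loud vertices until the resulting set $K'$ has $\|\chi_{K'}\|_2>R$. Each vertex contributes more than $\epsilon^2\psi^2/4$ to the squared norm, so $|K'|\le2g/\epsilon^2+1$. For each $u$, there are thus only $O(1)$ possible sets $K'$.

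Fix one of them. Let $X$ be the vector consisting of the variables $\xi_v(i)/\sigma$ on $K'$ and, if $\gamma>0$, the variables $\tilde w_e/\gamma$ on edges touching $K'$. Since $\sum_{v\in K'}(\sum_{e\ni v}|\tilde w_e|)^2\le2d\sum_e\tilde w_e^2$, with the last sum over these edges, Cauchy–Schwarz gives $\|\chi_{K'}\|_2\le\sigma_*\|X\|_2$.

A centered sub-Gaussian variable $Y$ with parameter one satisfies $\mathbb Ee^{(1-\epsilon)Y^2/2}\le\epsilon^{-1/2}$. Since $X$ has $O(1)$ independent coordinates,
$$\mathbb P[\|\chi_{K'}\|_2>s]=O\bigl(e^{-(1-\epsilon)s^2/2\sigma_*^2}\bigr).$$
At $s=R$ this is $O(\rho^{(1-\eta)g})$, because $(1-\epsilon)(1-2\epsilon)^2\ge1-\eta$. Integrating the tail gives
$$\mathbb E\bigl[\|\chi_{K'}\|_2\,\mathbf 1[\|\chi_{K'}\|_2>R]\bigr]=O(\psi\rho^{(1-\eta)g}).$$
Summing over $u$ and $K'$ bounds both $\mathbb P[W>0]$ and $\mathbb EW/\psi$ by $O(n\rho^{(1-\eta)g})$. The theorem follows from (5). ∎

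## D Exact inference details

### D.1 Growing moats

For $A\subseteq V$, let $\partial A$ be the set of vertices of $A$ that have a neighbor outside $A$.

**Lemma D.1.** Let $t\ge1$ be an integer, and suppose that $M:V\to[0,1]$ satisfies
$$M_u\le M(\partial A)+M(A)/t\qquad\text{whenever }u\in A.\tag{6}$$
For any nonnegative integers $\beta_u$, there is a family $\mathcal C$ of disjoint connected sets, each with $\beta(C)>t$ and $|C|\le2\beta(C)$, such that
$$\sum_u\beta_uM_u\le2M(V)+\sum_{C\in\mathcal C}\beta(C).$$

*Proof.* Give each vertex $u$ a supply of $\beta_u$ tokens. We maintain a spanning forest, initially without edges, and call its components *parts*. A part is *active* if it holds a token.

Perform $t$ rounds. In each round, every active part $A$ spends one token from some $u\in A$, and we record the pair $(A,u)$. We then scan all edges leaving the parts that were active at the start of the round. Each such edge is added to the forest unless it would create a cycle.

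A vertex lies in at most $t$ recorded sets. It lies in the boundary of at most one, because after that round all its neighbors belong to its part. By (6), the sum of $M_u$ over the recorded pairs is at most $2M(V)$. Each unspent token contributes at most one to $\sum_u\beta_uM_u$. It therefore suffices to find, in each final part with unspent tokens, a set $C$ of the required kind containing all of them.

Call a set *exhausted* if it was an inactive part at the start of some round. Begin with the tree of the final part. While some exhausted set has exactly one edge of the current tree leaving it, delete that set's vertices from the tree. Let $C$ be the remaining tree. It contains all the unspent tokens of the part.

Let $n_j\ge1$ be the number of active parts that meet $C$ at the start of round $j$. Contracting all parts of that time inside $C$ gives a tree. Its inactive nodes have degree at least two, by the pruning rule. So its active nodes have total degree at most $2n_j-2$. Every edge of $C$ added in round $j$ touches an active node, and hence $|C|\le2\sum_jn_j$.

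Finally, suppose that an active part $A$ meeting $C$ spends a token from $u$. We claim that $u\in C$. Otherwise $u$ lies in an exhausted set $X$ disjoint from $C$. The parts $X$ and $A$ are nested, and $A$ meets $C$, so $X\subsetneq A$. Then $X$ was exhausted in an earlier round, and $u$ had no token to spend. This proves the claim.

Since $C$ also holds an unspent token, $\beta(C)>\sum_jn_j\ge t$. It follows that $|C|\le2\beta(C)$. ∎

### D.2 A deterministic bound

In this subsection we assume only that $H(z)=\hat\theta(z)-\hat\theta(\bar x)$ is a sum of potentials that vanish at $\bar x$ and satisfy
$$h_e\ge0,\qquad h_u(i)\ge\psi-\zeta_u\ \ (i\ne\bar x_u),\qquad\zeta_u\ge0.\tag{7}$$
Let $y$ be a MAP solution, and let $\delta_u=\min\{H(z)-H(y):z_u\ne y_u\}$. Call a connected set $Q$ *heavy* if $\zeta(Q)\ge\frac{\psi}{25}\max(|Q|,t)$. Put $Z=\sum_{Q\text{ heavy}}\zeta(Q)$.

**Proposition D.2.** Let $x$ be feasible at level $3t$. There are $q_u,M_u\ge0$ with $q_u+M_u=1-x_u(y_u)$ such that
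$$\langle\hat\theta,x-y\rangle\ge\frac1t\sum_u\delta_uq_u+\frac\psi4M(V)-3Z.$$

*Proof.* **Step 1: a pseudo-expectation.** The products $\prod_{u\in A}\mathbf 1[z_u=i_u]$, with $A\subseteq V$ and $i_u\ne\bar x_u$, form a basis of the functions on labelings. If $A\subseteq N[S]$ for some cluster $S$, assign the product its expectation under $x_S$. By consistency, this does not depend on $S$. Assign zero to all other products. The resulting linear functional $\tilde{\mathbb E}$ agrees with $x_S$ on every function of the labels in $N[S]$.

Call a function *local* if it is computed by a decision tree in which each branch reads only labels in some $N[S]$, with $S$ connected and $|S|\le3t$. A nonnegative local function is a nonnegative combination of branch indicators, so its value under $\tilde{\mathbb E}$ is nonnegative.

**Step 2: large components.** For a labeling $z$, let $U=\{u:z_u\ne y_u\}$. A component of $U$ is *large* if it has at least $t$ vertices. Let $I_u$ indicate that $u$ lies in a large component. For connected $C$ with $|C|<t$, let $J_C$ indicate that $C$ is a component of $U$.

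To compute $I_u$, explore $U$ from $u$ in a fixed order, stopping when $t$ vertices have been found or the component is exhausted. Let $S_u$ be the connected set of $t$ vertices found when $I_u=1$, and let $S_u=\emptyset$ otherwise. Any function of one exploration is local. So is any function of two explorations whose roots are at distance at most $t$, since the explored sets and a connecting path have at most $3t$ vertices.

Define $M_u=\tilde{\mathbb E}I_u\in[0,1]$ and $q_u=\sum_{C\ni u}\tilde{\mathbb E}J_C\ge0$. Then $q_u+M_u=1-x_u(y_u)$. For $u\in A$ and any $v$, both
$$|S_u\cap\partial A|+|S_u\cap A|/t-I_u\qquad\text{and}\qquad I_v-\mathbf 1[v\in S_u]$$
are nonnegative and local. In the second function, the last term is identically zero if $u$ and $v$ are at distance $t$ or more. Applying $\tilde{\mathbb E}$ shows that $M$ satisfies (6).

**Step 3: the energy.** Let $D=\{u:y_u\ne\bar x_u\}$. Put $r_u=h_u(y_u)+\zeta_u\ge\psi$ for $u\in D$, and $r_u=0$ otherwise. Define
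$$b_u=\zeta_u+2r_u+\sum_{e\ni u}h_e(y).$$
Let $\Delta_C(z)$ be the change in energy when $y$ is replaced by $z$ on $C$. Each edge touches at most one component of $U$, so
$$H(z)-H(y)=\sum_CJ_C\Delta_C(z)+\sum_uI_u\bigl(h_u(z_u)-h_u(y_u)\bigr)+\sum_{e=uv}\max(I_u,I_v)\bigl(h_e(z)-h_e(y)\bigr).$$
The three kinds of summands are at least
$$J_C\,\delta(C)/t,\qquad I_u(\psi-\zeta_u-2r_u),\qquad-(I_u+I_v)h_e(y),$$
respectively. The first bound holds because $\Delta_C\ge\max_{u\in C}\delta_u$ when $J_C=1$. The second is immediate from (7) if $u\notin D$. If $u\in D$, it follows from $h_u(z_u)-h_u(y_u)\ge-r_u\ge\psi-2r_u$. The third uses $h_e\ge0$.

Each summand minus its lower bound is local. Hence
$$\langle\hat\theta,x-y\rangle\ge\frac1t\sum_u\delta_uq_u+\sum_uM_u(\psi-b_u).\tag{8}$$

**Step 4: noise pays for $b$.** Let $P$ be a component of $D$. Resetting $P$ to $\bar x$ does not improve $y$, so
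$$\psi|P|\le r(P)+\sum_{e\text{ touching }P}h_e(y)\le\zeta(P).$$
For $A\subseteq V$, let $\bar A$ be the union of $A$ and all components of $D$ that meet $N[A]$. If $A$ is connected, then so is $\bar A$. Each edge is counted at most twice in $b(A)$, so the last display gives
$$b(A)\le3\zeta(\bar A),\qquad|\bar A|\le|A|+\zeta(\bar A)/\psi.\tag{9}$$

Apply Lemma D.1 with $\beta_u=\lfloor4b_u/\psi\rfloor$. Since $b_u\le\frac\psi4(\beta_u+1)$,
$$\sum_uM_ub_u\le\frac{3\psi}4M(V)+\sum_{C\in\mathcal C}b(C).$$
For $C\in\mathcal C$, (9) gives $\zeta(\bar C)\ge\psi\beta(C)/12$. Therefore $\zeta(\bar C)\ge\psi t/12$ and
$$|\bar C|\le2\beta(C)+\zeta(\bar C)/\psi\le25\,\zeta(\bar C)/\psi.$$
So $\bar C$ is heavy. Applying (9) to the union of the disjoint sets in $\mathcal C$ gives $\sum_Cb(C)\le3Z$. Substituting into (8) completes the proof. ∎

In particular, if the MAP solution is unique and $Z=0$, then level $3t$ is exact.

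### D.3 Heavy sets are rare

**Lemma D.3.** Suppose $\mathbb Ee^{\lambda\zeta(Q)}\le\Lambda^{|Q|}$ for all $Q$, where $\Lambda\ge1$ and $\lambda\psi\ge50\ln(4ed\Lambda)$. Put $p=e^{-\lambda\psi t/50}$. Then $\mathbb P[Z>0]\le np$ and $\mathbb EZ\le n\psi tp$.

*Proof.* There are at most $n(ed)^j$ connected sets of size $j$ (Borgs et al., 2013). Put $L_j=\psi\max(j,t)/25$. By Markov's inequality, the expected number of heavy sets of size $j$ is at most
$$n(ed\Lambda)^je^{-\lambda L_j}\le n4^{-j}p.$$
The function $se^{-\lambda s}$ decreases for $s\ge L_j\ge1/\lambda$. So these sets contribute at most $L_jn4^{-j}p$ to $\mathbb EZ$. Sum over $j$, using $L_j\le\psi jt/25$. ∎

### D.4 Final proof of Theorem 6.2

Take $t=\lfloor T/3\rfloor$. By Claim 3.2, condition (7) holds with
$$\zeta_u=\max_i\bigl(\xi_u(\bar x_u)-\xi_u(i)\bigr)+\sum_{e\ni u}|\tilde w_e|.$$
The first term has moment generating function at most $ke^{\lambda^2\sigma^2}$. Jensen's inequality and $\gamma\le\sigma/d$ give
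$$\mathbb Ee^{2\lambda|\tilde w_e|}\le\bigl(\mathbb Ee^{2d\lambda|\tilde w_e|}\bigr)^{1/d}\le\bigl(2e^{2\lambda^2\sigma^2}\bigr)^{1/d}.$$
At most $d|Q|$ edges touch $Q$, and each occurs at most twice in $\zeta(Q)$. We may therefore take $\Lambda=2ke^{3\lambda^2\sigma^2}$.

Set $\lambda=\psi/(300\sigma^2)$. The hypothesis of Lemma D.3 holds when $\psi^2/\sigma^2\ge30000\ln(8edk)$, and then $p=\exp(-t\psi^2/(15000\sigma^2))$. This proves the exactness bound.

For the distance bound, condition on all noise except $\xi_u$. The best energy with label $i$ at $u$ is then a constant plus $\xi_u(i)$. If $\delta_u\le s$, two of these energies are within $s$ of each other. The density bound gives $\mathbb P[\delta_u\le s]\le k^2s/\sigma$. For an optimal $x$, Proposition D.2 yields
$$\operatorname{dist}(x,y)\le\#\{u:\delta_u\le s\}+3Z(t/s+4/\psi).$$
With $s=\psi\sqrt p$, the expectation is at most $n\sqrt p\,\bigl(k^2\psi/\sigma+3t(t+4)\bigr)$. This is at most $np^{1/4}$ when $c$ is small enough.

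Finally, suppose $g>2T+2$. Each $N[S]$ has a spanning tree of diameter at most $T+1$, so it induces a tree. Two such trees meet in a subtree or not at all, since otherwise there would be a cycle of length at most $2T+2$. The Markov distributions on these trees therefore extend any point of $L(G)$ to level $T$. Both bounds then apply to the local LP. ∎

## E Details for noise larger than the margin

*Proof of Theorem 7.1.* Let $\ell=\lceil\tau/\psi\rceil$. Partition $V$ into pieces that are connected in $E_0$ and have sizes in $[\ell,d\ell]$. To do this, root a spanning tree of each component at a leaf, and repeatedly remove a minimal rooted subtree with at least $\ell$ vertices. Each such subtree has at most $1+(d-1)(\ell-1)$ vertices. Attach the final remainder, of size below $\ell$, to the last piece.

Fix a spanning tree in $E_0$ for each piece $P$. For a labeling $z$ of $P$, let $m(z)$ count the vertices where $z\ne\bar x$, and let $\operatorname{cut}(z)$ count the tree edges that $z$ cuts. Put
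$$f(z)=\psi m(z)+\tau\operatorname{cut}(z),\qquad\zeta_P=\max_z\Bigl(\sum_{u\in P}\bigl(\xi_u(\bar x_u)-\xi_u(z_u)\bigr)-\tfrac12f(z)\Bigr)\ge0.$$
The labeling $\bar x$ is constant on $P$. Any other $z$ cuts a tree edge or changes every vertex of $P$, so $f(z)\ge\tau$.

Apply Claim 3.2 to the instance with reduced weights, and add the subtracted terms back to the edge potentials. Now regard each piece as one vertex whose labels are the labelings of the piece. This gives a pairwise model of maximum degree at most $d^2\ell$. It satisfies (7) with $\tau/2$ in place of $\psi$ and with the independent variables $\zeta_P$.

For $\lambda=\psi/(2\sigma^2)$,
$$\mathbb Ee^{\lambda\zeta_P}\le\sum_ze^{\lambda^2\sigma^2m(z)-\lambda f(z)/2}=\sum_ze^{-\lambda\tau\operatorname{cut}(z)/2}\le k\bigl(1+ke^{-\lambda\tau/2}\bigr)^{d\ell}.$$
For small $c$, the assumption on $\sigma$ gives $\lambda\tau/2\ge50\ln(4e^2d^2\ell k)$. The last display is then at most $ek$, and Lemma D.3 applies with $\Lambda=ek$ and $p\le e^{-t}$. Take $t=\lceil2\ln n\rceil$. By Proposition D.2, level $3t$ of the contracted model is exact with probability at least $1-1/n$.

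A connected set of at most $3t$ pieces, together with its neighboring pieces, is a connected set of at most $T=3t(d^2\ell+1)d\ell$ original vertices. So a level-$T$ point of the original model induces a level-$3t$ point of the contracted model with the same objective. Level $T$ is therefore exact as well. ∎

## F Lower bound details

### F.1 A stable Potts gadget

Take a graph, a labeling $\bar x:V\to\mathbb Z_3$, a common edge weight $w$, and a number $\psi'>\psi$. Define
$$\bar\theta_u(\bar x_u)=0,\qquad\bar\theta_u(\bar x_u+1)=\psi'+w\,\#\{v\sim u:\bar x_v=\bar x_u+1\},\qquad\bar\theta_u(\bar x_u+2)=\infty.$$
An allowed labeling increments $\bar x$ on some set $X$. Put $\omega_u=\xi_u(\bar x_u)-\xi_u(\bar x_u+1)-\psi'$. Moving each node term $w$ onto its corresponding edge gives
$$H(X)=-\omega(X)+w\,\#\{uv:\bar x_u\ne\bar x_v,\ u,v\in X\}+w\,\#\{uv:\bar x_u=\bar x_v,\ |\{u,v\}\cap X|=1\}.\tag{10}$$
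The same reparametrization is valid on $L(G)$.

Without noise, the edge terms remain nonnegative if the Potts weights are lowered to any values in $[w/2,w]$ while the node costs stay fixed. If node costs are also raised by amounts in $[0,\psi]$, then $X$ still costs at least $(\psi'-\psi)|X|$ more than $\bar x$. So the latent instance is $(2,1,\psi)$-expansion stable.

Under Gaussian noise, the $\omega_u$ are independent $N(-\psi',2\sigma^2)$ variables.

### F.2 Proof of Theorem 5.2

Assume $\sigma\le\psi$. Label each $g$-cycle $0,1,2,\dots,2$, and take $\psi'=\psi+\sigma$ and $w=5\psi$. The label classes form three pairwise adjacent arcs.

The MAP solution moves on a cycle if $\omega_u>0$ at the vertex labeled $0$. It does not move if all $\omega_u<0$. Since $\mathbb P[\omega_u>0]=\rho^{1+o(1)}$, the first assertion follows.

With probability $\rho^{g+o(1)}$, every vertex $u$ of every arc $A$ of a given cycle has $\omega_u\in[\sigma/|A|,\,1.4\sigma/|A|]$. On this event, any $X$ that pays $w$ in (10) has positive energy. Every other $X$ is empty or a single arc. So the MAP energy of the cycle is at least $-1.4\sigma$.

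Now put each vertex in $X$ with probability $1/2$, coupling the endpoints of an edge equally within arcs and oppositely between arcs. This LP point pays no edge term and has energy at most $-1.5\sigma$. All optimal vertices for this cycle are therefore fractional. By Theorem 4.1 and the linearity of $\operatorname{dist}(\cdot,x^{\rm MAP})$, the cycle contributes at least $g/2$ to $\operatorname{dist}(\hat x,x^{\rm MAP})$. Theorem 5.1 gives the matching upper bound. ∎

### F.3 Proof of Theorem 8.1

There is $\epsilon_0>0$ such that approximating the maximum independent set of a cubic graph within a factor $1-\epsilon_0$ is NP-hard (Alimonti and Kann, 2000). Let $\Gamma$ be a cubic graph on $n_0$ vertices. We may assume that it has no $K_4$ component. By the constructive form of Brooks' theorem, we can then properly 3-color it in polynomial time.

Replace each vertex by a cloud of $N=\lfloor d/3\rfloor$ copies, and each edge by a complete bipartite graph between clouds. Apply the gadget with $\bar x$ the inherited coloring, $\psi'=(1+\eta/3)\psi$, and $w=\sigma n$.

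With probability $1-o(1)$, every $\omega_u$ is below $w$. By (10), the MAP set $X$ is then an independent set of maximum $\omega$-weight. Give each vertex $v$ of $\Gamma$ the weight $W_v=\sum_u\max(\omega_u,0)$, summed over its cloud. The clouds that meet $X$ form an independent set $I$ of $\Gamma$ with maximum $W$-weight.

Let $a=\psi'/(\sqrt2\sigma)$, and let $Y$ be standard normal with density $\varphi$. Using $\varphi(a+s)=\varphi(a)e^{-as-s^2/2}$, and restricting to $s\le1/(1+a)$ for the lower bound, we get
$$\mathbb E(Y-a)_+^2\le2\varphi(a),\qquad\mathbb E(Y-a)_+\ge\frac{\varphi(a)}{2e(1+a)^2}.$$
The assumption on $\sigma$ gives $a^2/2\le(1+\eta/3)^2(1-\eta)\ln d\le(1-\eta/3)\ln d$. With $\mu=\mathbb EW_v$, it follows that
$$\operatorname{Var}(W_v)/\mu^2=O\bigl((1+a)^4e^{a^2/2}/N\bigr)=O(d^{-\eta/3}\log^2d).$$
For large $d$, Markov's inequality gives $\sum_v|W_v-\mu|\le\epsilon_0\mu n_0/8$ with probability at least $9/10$.

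On this event, $|I|$ is within $\epsilon_0n_0/8$ of the independence number of $\Gamma$, which is at least $n_0/4$. So $I$ is a $(1-\epsilon_0/2)$-approximation. The remaining slack allows the noise to be rounded to polynomially many bits.

Sampling the noise and running the supposed algorithm thus gives a $(1-\epsilon_0)$-approximation with probability at least $2/5-o(1)$. Repetition implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
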